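# Depth as a Regularizer for Dot-product Kernels: Sharp Rates of Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scetbon and Harchaoui observed that composing smooth dot-product kernels leaves the rates of regularized least-squares unchanged, as long as the eigendecay stays in the same regime. We show that when the depth grows with the sample size, it can replace regularization. With a fixed activation and in fixed dimension, the minimum-norm interpolant of noisy data can attain the minimax rate on Sobolev balls. Lower bounds valid at every depth show that one exponent $\alpha$ of the activation decides when this is possible. On $S^{d-1}$ with $d\ge4$, optimal interpolation is possible if $d-1>4\alpha$. If $2\alpha<d-1\le4\alpha$, we find the exact, slower rate. If $d-1<2\alpha$, no choice of depth is consistent.

## Introduction

Compositions of dot-product kernels describe multi-layer perceptrons, both as covariances of wide random networks (Daniely et al., 2016) and as Hilbertian envelopes (Scetbon and Harchaoui, 2021). At depth $N$ they read
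$$K_N(x,y)=f_N(\langle x,y\rangle),\qquad f_N=f\circ\dots\circ f,\qquad x,y\in S^{d-1}.$$
Scetbon and Harchaoui bound the risk of least-squares on $\ell$ samples with a positive regularization parameter. They point out that, within their geometric or super-geometric regime, the rate does not depend on $N$. Their depth is fixed and enters the constants.

We ask whether the regularization parameter can be set to zero, and we determine the best rate that depth alone can then deliver. Suppose that $f(1)=1$ and $f'(1)>1$, and let $q\in[0,1)$ be the other fixed point of $f$. Put
$$n=d-1,\qquad \mu=f'(1),\qquad \gamma=f'(q),\qquad \alpha=\frac{\log(1/\gamma)}{\log\mu},\qquad h=\mu^{-N/2}.$$
Near the diagonal, $K_N-q$ behaves like $(1+|x-y|/h)^{-2\alpha}$. The narrow peak acts as a ridge, and the polynomial tail does the learning. The tail dominates the $L^1$ norm of this profile when $n>2\alpha$, and its $L^2$ norm when $n>4\alpha$. Both thresholds turn out to be sharp.

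| Regime | Best risk of the interpolant over all depths |
|---|---|
| $n>4\alpha$ | $\ell^{-2\bar s/(2\bar s+n)}$, minimax optimal when $s\le n-2\alpha$ |
| $n=4\alpha$ | $(\log\ell/\ell)^{2\bar s/(2\bar s+n)}$ |
| $2\alpha<n<4\alpha$ | $\ell^{-2\bar s\vartheta/(2\bar s+n\vartheta)}$ |
| $n=2\alpha$ | at least of order $(\log\ell)^{-2/3}$ |
| $n<2\alpha$ | bounded away from zero |

*Table 1: Rates for Sobolev smoothness $s$ (Corollary 3.1), with $\bar s=\min(s,n-2\alpha)$ and $\vartheta=(n-2\alpha)/(2\alpha)$.*

Sec. 1 fixes the setting. Sec. 2 gives eigenvalue estimates that are uniform in the depth, and Sec. 3 gives the statistical bounds. Sec. 4 treats examples, including neural tangent kernels. The proofs are in the Appendix.

**Related work.**

*Dot product kernels.* Eigendecay at fixed depth is studied by Azevedo and Menegatto (2014), Scetbon and Harchaoui (2021), Bietti and Bach (2021), Murray et al. (2023) and Holzmüller and Schölpple (2025). The condition $f'(1)>1$ is the chaotic phase of Poole et al. (2016). Liang and Tran-Bach (2022) connect compositional kernels with branching processes, and we use their viewpoint.

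*Interpolation in fixed dimension.* Kernel interpolation is inconsistent for broad classes of kernels, even with a tuned bandwidth (Rakhlin and Zhai, 2019; Buchholz, 2022; Beaglehole et al., 2023). The closest positive result is by Haas et al. (2023). They obtain benign overfitting by adding to the kernel a spike that depends on $\ell$, which for networks means changing the activation with $\ell$. Belkin et al. (2019) obtain optimal rates for Nadaraya–Watson smoothers with a square-integrable singularity, the analogue of our condition $n>4\alpha$. To our knowledge, optimal rates for minimum-norm interpolation with a fixed activation, and the matching lower bounds, are new.

*Infinite depth.* Radhakrishnan et al. (2023) send the depth of a tangent kernel to infinity before the sample size. They find the exponent $\alpha$ for centered activations and prove that the sign of the predictor is a consistent classifier when $n=2\alpha$. We study regression rates, for which depth and sample size must grow together.

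*Self-induced regularization.* The idea that the tail of the spectrum acts as a ridge is due to Liang and Rakhlin (2020) and Bartlett et al. (2020); see also Barzilai and Shamir (2024). An added difficulty here is that the sample may contain many clusters of diameter below $h$, so the kernel matrix may be badly conditioned.

## 1 Compositional Kernels and their Spectral Decompositions

**Spherical harmonics.** Let $d\ge2$ and let $\sigma$ be the uniform probability measure on $S^{d-1}$. The harmonics of degree $k$ form a space of dimension $D_k\asymp(1+k)^{n-1}$. Write $\Pi_L$ for the polynomials of degree at most $L$ on the sphere.

A *normalized kernel* is $K(x,y)=\sum_jb_j\langle x,y\rangle^j$ with $b_j\ge0$ and $\sum_j b_j=1$. Its RKHS is $H$, and $K_x=K(x,\cdot)$. Its integral operator $T_\sigma$ on $L^2(\sigma)$ acts on harmonics of degree $k$ by
$$\lambda_k=\sum_jb_j\,w(j,k),\qquad w(j,k)=\frac{\Gamma(d/2)\,j!}{2^j\,\big(\frac{j-k}2\big)!\;\Gamma\big(\frac{j+k+d}2\big)},$$
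where $w(j,k)=0$ unless $j-k$ is even and nonnegative (Azevedo and Menegatto, 2014). When $w(j,k)>0$,
$$\frac{w(j,k+2)}{w(j,k)}=\frac{j-k}{j+k+d}.\tag{1}$$
In particular $\lambda_{k+2}\le\lambda_k$. Also $\sum_kD_k\lambda_k=1$.

**Compositions.** We assume the following throughout.

**Assumption 1.1.** The series $f(t)=\sum_j a_jt^j$ has $a_j\ge0$, $a_0+a_1>0$, $f(1)=1$, $f'(1)>1$ and $f''(1)<\infty$. It is neither even nor odd.

Then $0<\gamma<1$ and $\gamma^N=h^{2\alpha}$. For the lower bound at small depth only, we also use
$$\sum_{j\ge i}(j-i)a_j\le C\sum_{j\ge i}a_j\qquad\text{for all }i\ge1.\tag{R}$$
This holds for polynomials, in the geometric regime $a_j\asymp r^j$, and in the super-geometric regime $a_j/a_{j-1}\to0$.

The constants $c,C$, and those implied by $\asymp$, never depend on $N$, $h$, $\ell$ or the target function.

## 2 Eigenvalue Decay at Large Depth

The coefficients $b_j$ of $f_N$ form the law of the $N$-th generation of a Galton–Watson process, and $\alpha$ is its Schröder constant. Estimates of the following kind are classical (see Fleischmann and Wachtel, 2007). We need a version that tracks parity. See Appendix A for the proofs of this section.

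**Proposition 2.1.** *There is $A>1$ such that:*

*(a) $\sum_{1\le j\le J}b_j\le C(h^2J)^\alpha$ for all $J\ge1$;*

*(b) for $1\le J\le h^{-2}/A$, the even and the odd indices in $[J,AJ]$ each carry mass at least $c(h^2J)^\alpha$.*

**Proposition 2.2.** *For $1\le k\le c/h$, the eigenvalues of $K_N$ satisfy*
$$\lambda_k\asymp\begin{cases}h^{2\alpha}k^{-(n-2\alpha)}&\text{if }n>2\alpha,\\ h^n\log(e/(hk))&\text{if }n=2\alpha,\\ h^n&\text{if }n<2\alpha.\end{cases}$$
*The upper bounds hold for $1\le k\le1/h$, and $\lambda_k\le Ch^n$ for $k>1/h$.*

Thus, however smooth $f$ is, geometric decay cannot start before a frequency exponential in $N$. Taking $h^n\asymp\lambda$ also shows that no bound on the effective dimension $\sum_kD_k\lambda_k/(\lambda_k+\lambda)$ better than the trivial $O(1/\lambda)$ holds uniformly in the depth.

**Spikes.** Fix $\kappa\in(0,1)$. A normalized kernel has a *spike of width $h$* if the even and the odd indices $j\in[\kappa h^{-2},h^{-2}]$ each carry mass at least $\kappa$. By Proposition 2.1(b), $K_N$ has one for all large $N$, with $\kappa$ depending only on $f$. By Lemma A.1, a spike implies
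$$\lambda_k\ge ch^n\ \ \text{for }k\le\sqrt\kappa/h,\qquad\text{hence}\qquad\|u\|_H^2\le Ch^{-n}\|u\|_\sigma^2\ \ \text{for }u\in\Pi_{\sqrt\kappa/h}.\tag{2}$$

## 3 Statistical Bounds for Interpolation

**Learning from data.** The inputs $x_1,\dots,x_\ell$ are i.i.d. with law $\nu=p\sigma$, where $1/\omega\le p\le\omega$. The outputs are $y_i=g(x_i)+\xi_i$. The $\xi_i$ are i.i.d., centered, of variance one, and independent of the inputs.

Let $\mathbf K=(K(x_i,x_j))_{ij}$. The minimum-norm interpolant is $\mathcal Iy=\sum_iy_iL_i$, where $L_i=\sum_j(\mathbf K^{-1})_{ij}K_{x_j}$. With $\mathbf g=(g(x_i))_i$, its risk given the inputs is
$$R(g)=\mathbb E_\xi\|\mathcal Iy-g\|_\nu^2=\|\mathcal I\mathbf g-g\|_\nu^2+\mathrm{Var},\qquad \mathrm{Var}=\sum_i\|L_i\|_\nu^2 .$$
We set $R=\mathrm{Var}=\infty$ if $\mathbf K$ is singular.

Write $g_k$ for the harmonic components of $g$. For $s>0$, let $\mathcal S^s=\{g:\sum_k(1+k)^{2s}\|g_k\|_\sigma^2\le1\}$. Under Gaussian noise, the classical minimax rate on this Sobolev ball is $\ell^{-2s/(2s+n)}$.

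Along a sequence of depths, $r_\ell$ is an *upper rate* if for each $\delta>0$ there is $C$ such that, for large $\ell$, every $g\in\mathcal S^s$ satisfies $\mathbb P(R(g)\le Cr_\ell)\ge1-\delta$. It is a *lower rate* if for each $\delta>0$ there is $c>0$ such that, for large $\ell$, some $g\in\mathcal S^s$ satisfies $\mathbb P(R(g)\ge cr_\ell)\ge1-\delta$.

**Kernels with a spike.** Define
$$\tau=\ell h^n,\qquad\mathcal B(g)=\sum_k\frac{\|g_k\|_\sigma^2}{(1+\ell\lambda_k)^2},\qquad\mathcal V=\frac1\ell\sum_kD_k\Big(\frac{\ell\lambda_k}{1+\ell\lambda_k}\Big)^2,$$
and $\mathcal B_s=\sup_{g\in\mathcal S^s}\mathcal B(g)=\max_k(1+k)^{-2s}(1+\ell\lambda_k)^{-2}$. The number $\tau$ measures how many inputs fall under one spike. By (2),
$$\mathcal V\ge c\min(\tau,1/\tau).\tag{3}$$
The first theorem says that interpolation behaves like ridge regression with parameter $1/\ell$. See Appendices B and C for the proof.

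**Theorem 3.1.** *Let $K$ be a normalized kernel with a spike of width $h$. The following bounds depend on $K$ only through $\kappa$ and the displayed quantities.*

*(a) Fix $\epsilon,\epsilon'>0$, with $\epsilon>1$ if $d\le3$. If $\tau\le\ell^{-\epsilon}$ and $\mathcal V\le\ell^{-\epsilon'}$, there is an event $\Omega$ of probability $1-o(1)$ such that*
$$\mathbb E[R(g)\mathbf 1_\Omega]\le C\,(\mathcal B(g)+\mathcal V)\qquad\text{for all }g\in L^2(\sigma).$$

*(b) If $\tau\le1$ and $\delta>0$, some $g\in\mathcal S^s$ satisfies $R(g)\ge c_\delta(\mathcal B_s+\mathcal V)$ with probability at least $1-\delta$.*

**Risk as a function of depth.** We now state the main result. See Appendix D for the proof.

**Theorem 3.2.** *Consider interpolation with $K_N$ along any sequence of depths $N=N_\ell$, so that $\tau=\ell\mu^{-Nn/2}$.*

*(i) Let $n>2\alpha$ and $\tau\le1$. Put*
$$\mathcal E=(1+\ell\gamma^N)^{-2\bar s/(n-2\alpha)}+\begin{cases}\tau^{2\alpha/(n-2\alpha)}&\text{if }n>4\alpha,\\ \tau\log(e/\tau)&\text{if }n=4\alpha,\\ \tau&\text{if }n<4\alpha.\end{cases}$$
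*Then $\mathcal E$ is a lower rate. It is also an upper rate if $\tau\le\ell^{-\epsilon}$ for a fixed $\epsilon>0$, with $\epsilon>1$ if $d\le3$.*

*(ii) Let $\tau\le1$. If $n=2\alpha$, then $(\log\ell)^{-2/3}$ is a lower rate. If $n<2\alpha$, then $1$ is a lower rate.*

*(iii) If (R) holds and $\tau\ge1$, then $1$ is a lower rate.*

**Corollary 3.1.** *Under (R), the entries of Table 1 are lower rates for every sequence of depths. For $d\ge4$, the first three are upper rates at a suitable depth $N\asymp\log\ell$. When $n>4\alpha$, one can take*
$$N=\frac{2\bar s+2\alpha}{2\bar s+n}\cdot\frac{\log\ell}{\log(1/\gamma)}+O(1).$$
*Hence, under (R) and for $d\ge4$, some sequence of depths makes interpolation minimax optimal on $\mathcal S^s$ if and only if $n>4\alpha$ and $s\le n-2\alpha$.*

## 4 Examples from Deep Networks

**Inverse polynomial kernel.** Let $f(t)=1/(1+\mu-\mu t)$ with $\mu>1$. Each $f_N$ is a Möbius map with geometric coefficients, so all the $K_N$ lie in the geometric regime of Scetbon and Harchaoui. Here $q=\gamma=1/\mu$ and $\alpha=1$.

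- For $d=2$, interpolation is inconsistent along every sequence of depths.
- For $d=3$, it converges at best logarithmically.
- For $d=4$ and $s\ge1$, the best rate is exactly $\ell^{-2/7}$.
- For $d=5$ and $s\le2$, it misses the minimax rate by a power of $\log\ell$.
- For $d\ge6$ and $s\le d-3$, it is minimax optimal.

**Exponential activation.** Let $f(t)=e^{2(t-1)}$, so that $K_1$ is a Gaussian kernel. Then $\alpha\approx1.30$, and depth gives optimal interpolation for $d\ge7$ and $s\le d-1-2\alpha$.

**Polynomial activations.** Let $f(t)=(t+t^m)/2$ with $m$ even. Then $\alpha=\log2/\log\frac{m+1}2$, which tends to $0$ as $m\to\infty$. Fix any $d\ge2$ and $s<d-1$. For large $m$, the depth in Corollary 3.1 gives $\tau\asymp\ell^{-2s\vartheta/(2s+n)}\le\ell^{-2}$. By Theorem 3.2(i), optimal interpolation is therefore possible in every dimension.

**Neural tangent kernels.** When $f$ is the dual of the activation, the tangent kernel is given by $f_0^{\rm NT}(t)=t$ and $f_N^{\rm NT}=f_{N-1}^{\rm NT}\,f'(f_{N-1})+f_N$. Its interpolant models a wide network trained to zero loss. The positive result carries over with $\alpha+1$ in place of $\alpha$. See Appendix E for the proof.

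**Proposition 4.1.** *Let $n>4(\alpha+1)$ and $s\le n-2(\alpha+1)$. At depth*
$$N=\frac{2s+2\alpha+2}{2s+n}\cdot\frac{\log\ell}{\log(\mu/\gamma)}+O(1),$$
*interpolation with the tangent kernel has upper rate $\ell^{-2s/(2s+n)}$.*

**Conclusion.** Under (R), the regularization in the bounds of Scetbon and Harchaoui cannot be dropped at fixed depth. At logarithmic depth it can, and Table 1 says at what cost. We have not decided consistency at $n=2\alpha$. Our upper bounds also leave out $\tau$ tending to zero more slowly than every power of $\ell$ and, for $d\le3$, the range $\tau\ge\ell^{-1-o(1)}$.

# Appendix

**Outline.** Appendix A proves the eigenvalue estimates. Appendices B and C prove the two halves of Theorem 3.1. Appendix D derives the rates, Appendix E treats tangent kernels, and Appendix F states the external results we use.

## A Eigenvalue Decay

**Lemma A.1.** *For $j\ge1$, $w(j,k)\le Cj^{-n/2}e^{-k^2/(4j)}$. If also $j\ge k^2$ and $j-k$ is even, then $w(j,k)\ge cj^{-n/2}$.*

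*Proof.* For $k\in\{0,1\}$ of the parity of $j$, Stirling's formula gives $w(j,k)\asymp j^{-n/2}$. For larger $k\le j$, multiply the ratios (1) over $m=k-2,k-4,\dots\ge0$. Each is at most $e^{-m/j}$, and $\sum m\ge(k^2-2k)/4$. This gives the upper bound. If $j\ge k^2$, the reciprocal of each ratio is at most $1+2(2k+d)/j$, and there are at most $k/2$ ratios. ∎

**Lemma A.2.** *Let $t_0=(1+q)/2$. Uniformly in $N\ge0$:*

*(i) $f_N(t)-q\asymp(1+\mu^N(1-t))^{-\alpha}$ on $[t_0,1]$;*

*(ii) $f_N(t)-f_N(0)\le C\gamma^N(1-t)^{-\alpha}$ and $1-f_N(t)\ge c\min\{1,\mu^N(1-t)\}$ on $[0,1)$;*

*(iii) $|f_N(-t)-f_N(0)|\le C\gamma^N$ on $[0,1]$.*

*Proof.* The map $f$ is an increasing, strictly convex bijection of $[q,1]$. Define $t_m$ for $m\in\mathbb Z$ by $f(t_{m+1})=t_m$. By convexity, $t_m\to1$ and $t_{-m}\to q$ geometrically fast as $m\to\infty$. Moreover
$$1-f(u)=\mu(1-u)\big(1+O(1-u)\big),\qquad f(u)-q=\gamma(u-q)\big(1+O(u-q)\big).$$
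The products of the error factors converge, so $1-t_m\asymp\mu^{-m}$ and $t_{-m}-q\asymp\gamma^m$ for $m\ge0$. Since $f_N$ maps $[t_m,t_{m+1}]$ onto $[t_{m-N},t_{m-N+1}]$, we obtain (i), and the second part of (ii) on $[t_0,1)$.

As $f'\le\gamma$ on $[0,q]$, we have $0\le q-f_N(0)\le\gamma^N$. Together with the monotonicity of $f_N$ on $[0,1]$, this gives the rest of (ii).

Finally, $\max_{[-1,0]}|f|<1$ because $f$ is neither even nor odd. For (iii), apply $|f_{N-1}(u)-f_{N-1}(0)|\le f_{N-1}(|u|)-f_{N-1}(0)$ and (ii) with $u=f(-t)$ and with $u=f(0)$. ∎

**Proof of Proposition 2.1.** For (a), apply Lemma A.2(ii) at $t=1-1/(2J)$, where $t^j\ge1/2$ for $j\le J$.

For (b), let $B$ be large, $1\le J\le h^{-2}/B$ and $t=1-1/(BJ)$. The even and odd parts of $\sum_{j\ge1}b_jt^j$ are
$$\tfrac12\big[(f_N(t)-b_0)\pm(f_N(-t)-b_0)\big]\ge c(Bh^2J)^\alpha-Ch^{2\alpha}.$$
By (a), the indices $j<J$ contribute at most $C(h^2J)^\alpha$. The indices $j>B^2J$ contribute at most
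$$C\sum_{i\ge0}(2^{i+1}B^2h^2J)^\alpha e^{-2^iB}\le C(h^2J)^\alpha.$$
These constants do not depend on $B$. Take $B$ large and $A=B^2$. ∎

**Proof of Proposition 2.2.** For $k\ge1$, Lemma A.1 and Proposition 2.1(a) give
$$\lambda_k\le C\sum_{J=1,2,4,\dots}J^{-n/2}e^{-k^2/(8J)}\min\{1,(h^2J)^\alpha\}.\tag{4}$$
This is at most $Ck^{-n}$, which settles $k>1/h$. For $k\le1/h$, the ranges $J<k^2$ and $J>h^{-2}$ contribute $O(h^{2\alpha}k^{2\alpha-n})$ and $O(h^n)$. The rest is bounded by the geometric sum of $h^{2\alpha}J^{\alpha-n/2}$ over $k^2\le J\le h^{-2}$, which has the stated order.

Conversely, Lemma A.1 and Proposition 2.1(b) give $\lambda_k\ge c\sum h^{2\alpha}J^{\alpha-n/2}$, summed over $J=k^2A^i\le h^{-2}/A$ with $i\ge0$. This has the same order when $k\le c/h$. ∎

## B Upper Bound for Kernels with a Spike

### B.1 Ridge regression with parameter $1/\ell$

Let $T=T_\nu$ be the integral operator of $K$ on $L^2(\nu)$.

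**Lemma B.1.** *For all $g\in L^2$, $\|(I+\ell T)^{-1}g\|_\nu^2\asymp\mathcal B(g)$. For all $x$, $\mathcal B(K_x)=\mathcal V/\ell$.*

*Proof.* By the spectral theorem, $\|(I+\ell T)^{-1}g\|_\nu^2$ is within a factor $2$ of
$$\langle g,(I+\ell^2T^2)^{-1}g\rangle_\nu=\inf_u\big\{\|g-\ell Tu\|_\nu^2+\|u\|_\nu^2\big\}.$$
Since $T_\nu u=T_\sigma(pu)$, replacing $\nu$ by $\sigma$ changes the infimum by a bounded factor. The second claim follows from the addition theorem for spherical harmonics. ∎

Let $\mathcal R_mg=\sum_{i\le m}((\mathbf K+I)^{-1}\mathbf g)_iK_{x_i}$ be the noiseless ridge estimator built from $m$ inputs. On $H$, put
$$S_m=\sum_{i\le m}K_{x_i}\otimes K_{x_i},\qquad A_m=(I+S_m)^{-1},\qquad \Sigma=\mathbb E\,K_{x_1}\otimes K_{x_1}.$$
The next proof builds on the exchangeability argument of Mourtada and Rosasco (2022).

**Lemma B.2.** *For $g\in L^2$ and $m\ge1$, $\mathbb E\|g-\mathcal R_mg\|_\nu^2\le64\,\|(I+mT)^{-1}g\|_\nu^2$.*

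*Proof.* First let $g\in H$. Then $g-\mathcal R_mg=A_mg$, and the left side equals $\langle g,Q_mg\rangle_H$ with $Q_m=\mathbb E[A_m\Sigma A_m]$. Put $\bar A_m=\mathbb EA_m$, $v=K_{x_{m+1}}$ and $a=1+\langle v,A_mv\rangle_H\in[1,2]$. The Sherman–Morrison formula gives
$$A_{m+1}=A_m-a^{-1}A_mv\otimes A_mv,\qquad A_mv=aA_{m+1}v.$$
The first identity and Jensen's inequality yield
$$\bar A_{m+1}\preceq\bar A_m-\tfrac12\bar A_m\Sigma\bar A_m\preceq(\bar A_m^{-1}+\Sigma/2)^{-1}.$$
Hence $\bar A_m\preceq(I+m\Sigma/2)^{-1}$. Also $I-\bar A_m\preceq m\Sigma$, because $I-A_m\preceq S_m$.

The second identity, exchangeability and Jensen's inequality yield
$$Q_m\preceq\frac4{m+1}\,\mathbb E[A_{m+1}-A_{m+1}^2]\preceq\frac4{m+1}\big(\bar A_{m+1}-\bar A_{m+1}^2\big).$$
Split $g=g'+g''$ along the eigenvalues of $\Sigma$ that are above $1/m$ and at most $1/m$. The operator $\bar A_{m+1}-\bar A_{m+1}^2$ is nonnegative, and it is dominated by both $\bar A_{m+1}$ and $I-\bar A_{m+1}$. Using the first bound on $g'$ and the second on $g''$, we get
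$$\langle g,Q_mg\rangle_H\le16\|(mT)^{-1}g'\|_\nu^2+8\|g''\|_\nu^2\le64\|(I+mT)^{-1}g\|_\nu^2.$$

Both sides of the claim are continuous in $g\in L^2$, so we are done if $H$ is dense. In general, apply the result to $(1-t)K+te^{\langle x,y\rangle-1}$ and let $t\downarrow0$. ∎

### B.2 Two events of high probability

Assume the hypotheses of Theorem 3.1(a), and let $\ell$ be large. Put $m_0=\lfloor1/\epsilon\rfloor+1$ and
$$\chi(x,y)=\frac{h^2}{|x-y|^2}\mathbf 1_{|x-y|\le h},\qquad W_i=\sum_{B\not\ni i,\ 1\le|B|<m_0}\ \prod_{j\in B}\chi(x_i,x_j).$$
If $d\le3$, then $m_0=1$ and $W_i=0$. If $d\ge4$, then $\int\chi(x,y)\,d\nu(y)\le Ch^n$. In both cases $\mathbb EW_i\le C\tau$.

The next lemma uses localized Lagrange polynomials, as in work on Vandermonde matrices with clustered nodes (Kunis and Nagel, 2020).

**Lemma B.3.** *With probability $1-o(1)$, $\mathbf K$ is invertible and $\mathbf K^{-1}\preceq C_1\operatorname{diag}(1+W_i)$, for a constant $C_1\ge1$.*

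*Proof.* Join $i$ and $j$ if $\min(|x_i-x_j|,|x_i+x_j|)\le h\log\ell$, and call the connected components clusters. A cluster with more than $m_0$ points occurs with probability at most $\ell(C\tau\log^n\ell)^{m_0}=o(1)$. A pair with $|x_i-x_j|<\ell^{-3}$ occurs with probability $o(1)$. Exclude both events.

Let $G(x,y)=\sum_{\kappa h^{-2}\le j\le h^{-2}}b_j\langle x,y\rangle^j$. Then $\mathbf K\succeq\mathbf G$, and (2) holds for $G$. Entries of $\mathbf G$ joining different clusters are at most $e^{-\kappa(\log\ell)^2/2}$ in absolute value.

Fix a cluster $F$ and $i\in F$. Let $\theta$ be the angle between $x$ and $x_i$, let $M=m_0+n$, and let $L=\lfloor\sqrt\kappa/(Mh)\rfloor$. Define
$$u(x)=\Big(\frac{\sin(L\theta/2)}{L\sin(\theta/2)}\Big)^{2M}\prod_{j\in F\setminus\{i\}}\frac{\langle x-x_j,x_i-x_j\rangle}{|x_i-x_j|^2}.$$
This polynomial has degree at most $\sqrt\kappa/h$. It equals $1$ at $x_i$ and vanishes on the rest of the cluster. Its first factor is at most $C(1+|x-x_i|/h)^{-2M}$. The factor indexed by $j$ is at most $(1+|x-x_i|/h)(1+h/|x_i-x_j|)$ in absolute value. Hence the block $\mathbf G_F$ is invertible, and by (2),
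$$(\mathbf G_F^{-1})_{ii}\le\|u\|_G^2\le C\prod_{j\in F\setminus\{i\}}\Big(1+\frac h{|x_i-x_j|}\Big)^2\le C(1+W_i).$$

Any positive semi-definite matrix of size at most $m_0$ is dominated by $m_0$ times its diagonal. So $\mathbf G_F^{-1}\preceq C\operatorname{diag}(1+W_i)$, and the middle bound above also gives $\mathbf G_F\succeq c\ell^{-6m_0}I$. The off-block part of $\mathbf G$ has norm at most $\ell e^{-\kappa(\log\ell)^2/2}$, which is much smaller. Therefore $\mathbf K\succeq\frac12\bigoplus_F\mathbf G_F$. ∎

**Lemma B.4.** *With probability $1-o(1)$, every $u\in H$ satisfies*
$$\ell\|u\|_\nu^2\le C\Big(\sum_iu(x_i)^2+\|u\|_H^2\Big).$$

*Proof.* Let $J\ge0$ be the least integer with $\ell\sum_{j>J}b_jj^{-n/2}\le1$. If $J\ge1$, minimality and Lemma A.1 give $\ell\lambda_k\ge c$ for all $k\le\sqrt J$ of at least one parity. Thus $J^{n/2}\le C\ell\mathcal V\le C\ell^{1-\epsilon'}$.

Let $K'$ be the part of $\sum_{j\le J}b_j\langle x,y\rangle^j$ carried by the harmonics of degree at most $L=\sqrt J\log\ell$. Let $K''=K-K'$. Both kernels are positive semi-definite, and $|K''|\le1$. By Lemma A.1, the harmonics left out of $K'$ have trace at most $Ce^{-(\log\ell)^2/8}\le1/\ell$. Hence
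$$|K''(x,y)|\le\frac1\ell+\sum_{j>J}b_j|\langle x,y\rangle|^j.$$
Since $\int|\langle x,y\rangle|^jd\sigma(y)\le Cj^{-n/2}$, we get $\ell\int|K''(x,y)|\,d\sigma(y)\le C$. So the eigenvalues of $K''$ are at most $\min(\lambda_k,C/\ell)$, which gives $\ell\int K''(x,y)^2d\sigma(y)\le C\mathcal V\le C\ell^{-\epsilon'}$.

Apply Bennett's inequality with $t=2/\epsilon'$, conditionally on $x_i$. The $i$-th absolute row sum of $\mathbf K''$ is then at most $C$, except with probability $O(\ell^{-2})$. Thus $\|\mathbf K''\|\le C$ with probability $1-o(1)$.

Next, $\dim\Pi_L\le C\ell^{1-\epsilon'}\log^n\ell+1$, and the squares of an orthonormal basis of $\Pi_L$ sum to $\dim\Pi_L$ at every point. By the matrix Chernoff bound, with probability $1-o(1)$, all $u'\in\Pi_L$ satisfy $\ell\|u'\|_\sigma^2\le2\omega\sum_iu'(x_i)^2$.

Finally, write $u=u'+u''$ with $u'\in\Pi_L$ and $\|u''\|_{K''}\le\|u\|_H$. On the two events above, both $\ell\|u''\|_\sigma^2$ and $\sum_iu''(x_i)^2$ are at most $C\|u\|_H^2$. The triangle inequality concludes. ∎

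### B.3 Proof of Theorem 3.1(a)

Let $\Omega$ be the intersection of the events of Lemmas B.3 and B.4. Put $\mathbf M=(\langle K_{x_i},K_{x_j}\rangle_\nu)_{ij}$. On $\Omega$, Lemma B.4 gives
$$\ell\,\mathbf M\preceq C(\mathbf K^2+\mathbf K).\tag{5}$$

*Variance.* Expand $\mathrm{Var}=\operatorname{Tr}(\mathbf M\mathbf K^{-2})$ in an eigenbasis of $\mathbf K$. By (5) and Lemma B.3, the eigenvalues below $1/(2C_1)$ contribute at most
$$\frac C\ell\operatorname{Tr}(\mathbf K^{-1}-C_1I)_+\le\frac C\ell\sum_iW_i.$$
The right side has mean at most $C\tau\le C\mathcal V$, by (3). The other eigenvalues contribute at most
$$C\operatorname{Tr}\big(\mathbf M(\mathbf K+I)^{-2}\big)=C\sum_i\|A_\ell K_{x_i}\|_\nu^2.$$
By Sherman–Morrison, this has mean at most $C\ell\,\mathbb E\|A_{\ell-1}K_{x_\ell}\|_\nu^2$. Lemmas B.2 and B.1, applied to $g=K_{x_\ell}$, bound it by $C\mathcal V$.

*Bias.* Let $r=(\mathbf K+I)^{-1}\mathbf g$, so that $\mathcal I\mathbf g=\mathcal R_\ell g+\mathcal Ir$. Lemmas B.1 and B.2 give $\mathbb E\|g-\mathcal R_\ell g\|_\nu^2\le C\mathcal B(g)$. On $\Omega$,
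$$\ell\|\mathcal Ir\|_\nu^2\le C\,r^\top(I+\mathbf K^{-1})r\le C\sum_i(1+W_i)r_i^2.$$

Fix $i$ and a set $B\not\ni i$ with $0\le|B|<m_0$, and put $F=B\cup\{i\}$. Let $e$ be the error of the noiseless ridge estimator built from the inputs outside $F$. Block inversion gives $r_F=\mathbf S^{-1}(e(x_j))_{j\in F}$, where $\mathbf S\succeq I$ is a Schur complement of $\mathbf K+I$. Thus $r_i^2\le\sum_{j\in F}e(x_j)^2$.

The function $e$ is independent of $(x_j)_{j\in F}$. In the term containing $e(x_j)^2$, integrate first over the variables in $B\setminus\{j\}$, then over $x_i$ if $j\ne i$, and last over $x_j$. This yields
$$\mathbb E\Big[r_i^2\prod_{j\in B}\chi(x_i,x_j)\Big]\le m_0(Ch^n)^{|B|}\,\mathbb E\|e\|_\nu^2\le Ch^{n|B|}\mathcal B(g).$$
Summing over $B$ and using $\tau\le1$ gives $\mathbb E[(1+W_i)r_i^2]\le C\mathcal B(g)$. ∎

## C Lower Bounds for Kernels with a Spike

In the lower bounds we may assume that $\mathbf K$ is invertible, since otherwise $R=\infty$. Let $\delta\in(0,1)$.

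**Lemma C.1.** *For every normalized kernel, $\mathrm{Var}\ge c\delta^2\mathcal V$ with probability at least $1-\delta$.*

*Proof.* Let $\eta_j>0$ and $\phi_j$ be the nonzero eigenvalues and the continuous orthonormal eigenfunctions of $T$. Put $\boldsymbol\phi_j=(\phi_j(x_i))_i$ and $z_j=\ell\eta_j/(1+\ell\eta_j)$. By Parseval's identity, $\mathrm{Var}=\sum_j\eta_j^2\,\boldsymbol\phi_j^\top\mathbf K^{-2}\boldsymbol\phi_j$. Hölder's inequality, over $j$ and an eigenbasis of $\mathbf K$, gives
$$\sum_jz_j^2|\boldsymbol\phi_j|^2\le\mathrm{Var}^{1/3}\,U^{2/3},\qquad U=\sum_jz_j^3\eta_j^{-1}\,\boldsymbol\phi_j^\top\mathbf K\boldsymbol\phi_j .$$
By Lemma B.1, for every $x$,
$$\sum_jz_j^2\phi_j(x)^2=\ell^2\|(I+\ell T)^{-1}K_x\|_\nu^2\asymp\ell\mathcal V.$$
So $\sum_jz_j^2|\boldsymbol\phi_j|^2\ge c\ell^2\mathcal V$ and $\sum_jz_j^2\le C\ell\mathcal V$. Since $\mathbb E\,\boldsymbol\phi_j^\top\mathbf K\boldsymbol\phi_j\le\ell+\ell^2\eta_j=\ell^2\eta_j/z_j$, we have $\mathbb EU\le C\ell^3\mathcal V$. Apply Markov's inequality to $U$. ∎

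For the bias we construct a function that vanishes on the sample. The construction is close to the Schur-product argument of Vybíral (2020).

**Lemma C.2.** *Let $\tau\le c\delta$ and $k\le L=\lfloor\sqrt\kappa/(3h)\rfloor$. There is a harmonic $Y$ of degree $k$ with $\|Y\|_\sigma=1$ whose noiseless interpolation error has norm at least $c\delta/(1+\ell\lambda_k)$, with probability at least $1-\delta$.*

*Proof.* Let $M$ be the reproducing kernel of $\Pi_L\subset L^2(\sigma)$, and let $D=M(x,x)=\dim\Pi_L\ge ch^{-n}$. Let $\pi(x)$ be $1/D$ times the squared norm of the projection of $M_x$ onto $\operatorname{span}(M_{x_1},\dots,M_{x_\ell})$. Then
$$\pi\in\Pi_{2L},\qquad0\le\pi\le1,\qquad\pi(x_i)=1,\qquad\int\pi\,d\sigma\le\ell/D\le C\tau.$$
The average of $Y^2$ over an orthonormal basis of harmonics of degree $k$ equals $1$. So some fixed basis element satisfies $\mathbb E\int Y^2\pi\,d\sigma\le C\tau$. With probability at least $1-\delta$, we then have $\int Y^2\pi\,d\sigma\le C\tau/\delta\le1/2$.

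On this event, $u=Y(1-\pi)$ vanishes on the sample and $\langle Y,u\rangle_\sigma\ge1/2$. By (2) applied to $Y\pi$, we have $\|u\|_H^2\le2/\lambda_k+C\ell/\delta$.

The interpolation error $e$ is the $H$-orthogonal projection of $Y$ onto the functions vanishing on the sample. Also $\langle Y,\cdot\rangle_\sigma=\lambda_k\langle Y,\cdot\rangle_H$ on $H$. Therefore
$$\|e\|_\sigma\ge\langle Y,e\rangle_\sigma=\lambda_k\|e\|_H^2\ge\frac{\langle Y,u\rangle_\sigma^2}{\lambda_k\|u\|_H^2}\ge\frac{c\delta}{1+\ell\lambda_k}.\qquad∎$$

**Proof of Theorem 3.1(b).** If $c\delta<\tau\le1$, then $\mathcal V\ge c\delta\ge c\delta\mathcal B_s$ by (3), and Lemma C.1 suffices.

Otherwise $\dim\Pi_L\ge\ell$. As $\sum_k D_k\lambda_k=1$, some $k\le L$ has $\ell\lambda_k\le1$. Hence restricting the maximum that defines $\mathcal B_s$ to $k\le L$ loses at most a factor $4$. Take $g=(1+k)^{-s}Y$ for the best such $k$, and combine Lemmas C.1 and C.2 with $\delta/2$. ∎

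## D Learning Rates as a Function of Depth

### D.1 Proof of Theorem 3.2(i) and (ii)

Since $\tau\le1$, we have $h\to0$, so $K_N$ has a spike for large $\ell$.

For (i), put $\zeta=n-2\alpha$ and $k_0=(\ell\gamma^N)^{1/\zeta}=\tau^{1/\zeta}/h\le1/h$. By Proposition 2.2, $\ell\lambda_k\asymp(k_0/k)^\zeta$ for $1\le k\le c/h$, and the upper bound holds up to $1/h$. Also $\lambda_0\ge\lambda_2$. It follows that
$$\mathcal B_s\asymp(1+k_0)^{-2\bar s}.$$
The lower bound comes from $k=1$ if $s>\zeta$, and from $k=\max(1,\lfloor k_0\rfloor)$ otherwise.

The frequencies $k>1/h$ contribute at most $C\ell h^n\sum_kD_k\lambda_k=C\tau$ to $\mathcal V$. Those of order $c/h$ contribute at least $c\tau$. So for $k_0\ge1$,
$$\mathcal V\asymp\frac1\ell\sum_{1\le k\le1/h}k^{n-1}\min(1,k_0/k)^{2\zeta}.$$
This has order $k_0^n/\ell=\tau^{2\alpha/\zeta}$ if $2\zeta>n$. It has order $\tau\log(e/\tau)$ if $2\zeta=n$, and order $\tau$ if $2\zeta<n$. For $k_0<1$, the same upper bounds hold after adding $1/\ell$, and $\mathcal B_s\asymp1$.

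Thus $\mathcal B_s+\mathcal V\asymp\mathcal E$, and $\mathcal V$ is polynomially small in $\ell$ whenever $\tau$ is. Theorem 3.1 gives (i).

For (ii), Theorem 3.1(b) and (3) give the lower rate $\tau+(1+\ell\lambda_1)^{-2}$. If $n<2\alpha$, then $\ell\lambda_1\le C$. If $n=2\alpha$, then $\ell\lambda_1\le C\tau\log(\ell/\tau)$, which is $O((\log\ell)^{1/3})$ whenever $\tau\le(\log\ell)^{-2/3}$. ∎

### D.2 Proof of Theorem 3.2(iii)

Let $\Theta(k)=\sum_{m\ge k}D_m\lambda_m$. We first show that the spectrum has no long plateau beyond frequency $1/h$.

**Lemma D.1.** *Under (R), there is an integer $A'$ such that $\Theta(A'k)\le\Theta(k)/2$ for all $N$ and all integers $k\ge1/h$.*

*Proof.* Let $Z_N$ have generating function $f_N$. Put $e_N=\sup_x\mathbb E[Z_N-x\mid Z_N\ge x]$, over the integers $x\ge1$ for which the conditioning makes sense. Condition (R) says that $e_1<\infty$.

The variable $Z_{N+1}$ is distributed as a sum of $Z_1$ independent copies of $Z_N$. Condition on the first index $t$ at which the partial sum reaches $x$, on the earlier summands, and on $Z_1\ge t$. The overshoot at index $t$ has mean at most $e_N$. The later summands have total mean at most $e_1\mu^N$. So $e_{N+1}\le e_N+e_1\mu^N$, and $e_N\le C\mu^N\le Ck^2$.

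Write $\Theta(k)=\sum_jb_j\theta_j(k)$, where $\theta_j(k)=\sum_{m\ge k}D_mw(j,m)\le1$. By Lemma A.1, $1-\theta_j(k)\le Ck^nj^{-n/2}\le1/2$ for $j\ge B_0k^2$, with $B_0$ a fixed integer. By Markov's inequality, for a large constant $B$,
$$\mathbb P(Z_N>Bk^2)\le\frac C{B-B_0}\,\mathbb P(Z_N\ge B_0k^2)\le\frac{\Theta(k)}4.$$

For $j\le Bk^2$, $m\ge k$ and an integer $t\ge1$, identity (1) gives $w(j,m+2tk)\le e^{-t/B}w(j,m)$. Also $D_{m+2tk}\le C(1+2t)^{n-1}D_m$. For large $t$ it follows that $\theta_j((2t+1)k)\le\theta_j(k)/4$. Take $A'=2t+1$ and add the two ranges of $j$. ∎

Fix $\delta\in(0,1)$, and let $\tau_0$ be a large constant depending on $\delta$. If $1\le\tau\le\tau_0$, then $K_N$ has a spike for large $\ell$, and Lemma C.1 with (3) concludes. Assume now that $\tau>\tau_0$.

Put $\Psi(\lambda)=\sum_mD_m\min(\lambda_m,\lambda)$ and $\rho_k=\ell\,\Theta(k)/k^n$. For $k\ge1$,
$$\Psi(\rho_k/\ell)\asymp\Theta(k).\tag{6}$$
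Indeed, $\Psi(\lambda)\le Ck^n\lambda+\Theta(k)$. Conversely, if $\lambda_m\le\lambda$ for all $m\ge k$, then $\Psi(\lambda)\ge\Theta(k)$. Otherwise, monotonicity within one parity gives $\Psi(\lambda)\ge ck^n\lambda$.

Let $x\sim\nu$ be independent of the sample. For $\rho\ge0$ define
$$P_\rho=\min_{a\in\mathbb R^\ell}\Big\{\Big\|K_x-\sum_ia_iK_{x_i}\Big\|_H^2+\rho|a|^2\Big\}.$$
The minimizer for $\rho=0$ is $a_i=L_i(x)$, so
$$P_\rho\le P_0+\rho\sum_iL_i(x)^2.\tag{7}$$
For $\rho>0$ we have $P_\rho=\rho\langle K_x,(S_\ell+\rho)^{-1}K_x\rangle_H$. Equivalently, $1/P_\rho$ is the minimum of $\|u\|_H^2+\rho^{-1}\sum_iu(x_i)^2$ subject to $u(x)=1$.

*Upper bound on $P_0$.* Sherman–Morrison, exchangeability and concavity give
$$\mathbb E\frac{P_\rho}{\rho+P_\rho}=\frac{\mathbb E\operatorname{Tr}\big(S_{\ell+1}(S_{\ell+1}+\rho)^{-1}\big)}{\ell+1}\le\operatorname{Tr}\big(\Sigma(\ell\Sigma+\rho)^{-1}\big)\le\frac{\omega\Psi(\rho/\ell)}\rho .$$
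The last step uses the min-max principle and $p\le\omega$. Take $k=\lfloor(c\delta\ell)^{1/n}\rfloor$ with $c$ small. If $\Theta(k)=0$, then $K$ has rank less than $\ell$ and $R=\infty$. Otherwise, (6) and Markov's inequality give, with probability at least $1-\delta$,
$$P_0\le P_{\rho_k}\le\rho_k\le C\Theta(k)/\delta.$$

*Lower bound on $P_\rho$.* Exchanging the expectation and the minimum gives
$$\mathbb E[1/P_\rho]\le\min_{u(x)=1}\big\{\|u\|_H^2+\omega\ell\rho^{-1}\|u\|_\sigma^2\big\}=\Big(\sum_m\frac{D_m\lambda_m}{1+\omega\ell\lambda_m/\rho}\Big)^{-1}\le\frac{2\omega}{\Psi(\rho/\ell)}.$$
Take $k'=\lfloor k/A'^{\,r}\rfloor$ for an integer $r$. By (6), $P_{\rho_{k'}}\ge c\delta\,\Theta(k')$ with probability at least $1-\delta$.

If $k'\ge1/h$, Lemma D.1 gives $\Theta(k')\ge2^r\Theta(k)$. Choose $r=r(\delta)$ so that the two bounds then imply $P_{\rho_{k'}}\ge2P_0$. Next choose $\tau_0$ so that $k'\ge1/h$. By (7), with probability at least $1-2\delta$,
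$$\sum_iL_i(x)^2\ge c\delta\,k'^{\,n}/\ell\ge c_\delta .$$
So with probability at least $1-4\delta$ over the sample, this holds on a set of $\nu$-measure at least $1/2$. Integrating gives $\mathrm{Var}\ge c_\delta/2$. ∎

### D.3 Proof of Corollary 3.1

Depths with $\tau\ge1$ are covered by part (iii), and the last two rows of Table 1 by part (ii). For $n>2\alpha$ and $\tau\le1$ we have $\tau=(k_0^n/\ell)^\vartheta$, so
$$\mathcal E\asymp(1+k_0)^{-2\bar s}+(k_0^n/\ell)^{\min(1,\vartheta)}.$$
If $n=4\alpha$, the second term carries the extra factor $\log(e\ell/k_0^n)$. The first term decreases in $k_0$ and the second increases. In the first three rows of Table 1, they balance respectively at
$$k_0=\ell^{1/(2\bar s+n)},\qquad k_0=(\ell/\log\ell)^{1/(2\bar s+n)},\qquad k_0=\ell^{\vartheta/(2\bar s+n\vartheta)}.$$
One layer changes $k_0$ by a constant factor, so each value is reached up to constants. At these depths $\tau$ is polynomially small, and the upper bound of part (i) applies. ∎

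## E Proof of Proposition 4.1

Put $\psi_m(u)=uf_m'(u)$. Unrolling the recursion gives $f_N^{\rm NT}=\sum_{i=0}^N\psi_{N-i}\circ f_i$, so $f_N^{\rm NT}(1)\asymp h^{-2}$. Let $\tilde b_j$ be the coefficients of $f_N^{\rm NT}/f_N^{\rm NT}(1)$. This normalization does not change the interpolant.

The term $i=0$ gives $\tilde b_j\ge ch^2jb_j$. So Proposition 2.1(b) holds for $\tilde b$ with exponent $\alpha+1$. This provides the spike and the eigenvalue lower bounds with that exponent.

For the upper bounds, Lemma A.2(ii) and Cauchy's estimates give, on $[0,1)$,
$$\psi_m(u)\le C\gamma^m(1-u)^{-\alpha-1},\qquad\psi_m'(u)\le C\gamma^m(1-u)^{-\alpha-2}.$$
Let $t=1-1/(2J)$, and use Lemma A.2(ii) again. If $\mu^i\le J$, then $1-f_i(t)\ge c\mu^i/J$, so $\psi_{N-i}(f_i(t))\le C\gamma^NJ^{\alpha+1}\mu^{-i}$. If $\mu^i>J$, then $f_i(t)\le1-c$, so
$$\psi_{N-i}(f_i(t))-\psi_{N-i}(f_i(0))\le C\gamma^{N-i}\big(f_i(t)-f_i(0)\big)\le C\gamma^NJ^\alpha.$$
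Summing over $i$ gives $\sum_{1\le j\le J}\tilde b_j\le C(h^2J)^{\alpha+1}(1+N/J)$. Inserting this in (4) yields the upper bounds of Proposition 2.2 with exponent $\alpha+1$, for $k\ge\sqrt N$.

At the stated depth, $k_0\asymp\ell^{1/(2s+n)}\gg\sqrt N$. The upper bounds on $\mathcal B_s$ and $\mathcal V$ in Appendix D.1 use upper estimates of $\lambda_k$ only for $k\ge k_0$. Hence $\mathcal B_s+\mathcal V\le C\ell^{-2s/(2s+n)}$. Since $\tau$ is polynomially small and $d\ge4$, Theorem 3.1(a) concludes. ∎

## F Useful Theorems

**Bennett (1962).** If $X_j\in[0,1]$ are independent and $\sum_j\mathbb EX_j^2\le v$, then $\mathbb P\big(\sum_j(X_j-\mathbb EX_j)\ge t\big)\le(ev/t)^t$ for all $t>0$.

**Matrix Chernoff bound (Tropp, 2012).** Let $X_i$ be independent positive semi-definite $D\times D$ matrices with $\|X_i\|\le B$ and $\sum_i\mathbb EX_i\succeq mI$. Then $\mathbb P\big(\lambda_{\min}(\sum_iX_i)\le m/2\big)\le De^{-m/(8B)}$.

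**Sums of kernels (Aronszajn, 1950).** If $K=K'+K''$ with $K'$ and $K''$ positive semi-definite, then each $u\in H$ can be written as $u'+u''$ with $\|u'\|_{K'}^2+\|u''\|_{K''}^2=\|u\|_H^2$.
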